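# Distributed Hypothesis Testing with Limited Leakage and Unlimited Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer holding $U^n$ helps a detector holding $V^n$ to decide between two i.i.d. laws on finite alphabets, at finite divergence from each other. When the null hypothesis is true, a correlated sequence $S^n$ must be hidden from the detector. We ask what this costs when communication is free. For $S=U$, we obtain the optimal type II error exponent in single-letter form for every such pair of hypotheses and every type I error level $\epsilon\in(0,1)$. Privacy may be measured by equivocation or by distortion under causal disclosure. The same formula holds when $S$ is a function of $U$ and $U-S-V$ is a Markov chain under at least one hypothesis. We also determine the exact exponent-leakage region for interactive tests in which each party protects its whole observation under the null. Finally, we locate the limit of the one-way equivocation formula. Suppose that, under the null, $(U,V)$ has full support and $I(S;U|V)>0$, and allow $V$ to be padded with a coordinate that is independent noise under the null. Then the formula holds against all alternatives if and only if any two rows of $P_{SV|U}$ are equal or have disjoint supports.

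## I. Introduction

A party that lends its data to a remote statistical test pays twice: it spends bits, and it gives information away. Sreekumar, Cohen and Gündüz [1] placed both costs in one model of distributed hypothesis testing (DHT). They proved a general inner bound on the trade-off between rate, error exponent and privacy. They also noted that a matching converse would settle rate-limited DHT, for which no single-letter formula is known.

That obstacle concerns the rate alone, which suggests a different question. *What is the best error exponent if the link is free and only the privacy constraint remains?*

The answer depends on a particular feature of [1]. The adversary is the detector itself, so leakage is conditioned on the detector's own observation. A rate-limited observer can exploit that observation through binning, at the price of new error events. A leakage-limited observer receives the same discount without binning. This makes the privacy problem solvable for arbitrary hypotheses when $S=U$, and for a wider class of private variables that we describe below.

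### A. Background

Rate-limited DHT was formulated by Ahlswede and Csiszár [2], who solved testing against independence. Han [3] and Shimokawa, Han and Amari [4] gave general achievable exponents. Exact results are known for testing against conditional independence [5] and at zero rate [6]. Wu and Watanabe [7] solved the case of a product null and related cases. They also proved a general upper bound [7, Theorem 5], which they credit to an independent work cited there. Achievable exponents for interactive tests appear in [8].

With a privacy constraint, [1] gives exact regions at zero rate, and for testing against conditional independence as $\epsilon\to0$ with privacy required under the null. It also shows that the region depends on $\epsilon$, because the observer may abstain with probability $\epsilon$. Faour et al. [9] found the exact dependence on $\epsilon$ for testing against independence with an eavesdropper. Gilani et al. [10] constrain the unconditional mutual information across a sanitizing mechanism. Narayanan et al. [11] study a cryptographic notion of two-party privacy.

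### Main Contributions

The following results hold for every $\epsilon\in(0,1)$, with finite alphabets and $P_{UV}\ll Q_{UV}$.

1. Theorem 5 gives the exact one-way trade-off between the exponent and privacy under the null, at unrestricted rate, for *aligned* models (Definition 2). Every model with $S=U$ is aligned.
2. Theorem 6 gives the exact region for interactive protocols when both parties protect their whole observations under the null. It is single-letter for each fixed odd number of messages, and its converse is uniform in that number.
3. Theorem 7 identifies the null laws for which the one-way equivocation formula is valid against all alternatives. It assumes $P_{UV}>0$ and $I(S;U|V)>0$, and allows padding by independent noise.
4. Proposition 8 gives cases in which finite rates and privacy under the alternative are also covered. These include the full four-dimensional region of [1] when $S=U$ and the null is a product.

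Section II sets up the problem and Section III states the main results. Section IV treats special cases, Section V constructs the counterexamples for Theorem 7, and Section VI concludes. The remaining proofs are in the appendices.

## II. Preliminaries

### A. Notations

Alphabets are finite and logarithms are natural. We write $P$ and $Q$ for laws under $H_0$ and $H_1$. Information quantities without a subscript are computed under $P$. The set of distributions on $\mathcal B$ is $\mathcal P(\mathcal B)$, and $\|\cdot\|$ is total variation. Letters $u$ range over the support of $P_U$. The index $T$ is uniform on $\{1,\dots,n\}$ and independent of everything else.

### B. Problem formulation

The triples $(S_i,U_i,V_i)$ are i.i.d. with law $P_{SUV}$ under $H_0$ and $Q_{SUV}$ under $H_1$. The observer sends a randomized function $M$ of $U^n$. The detector outputs a randomized function $\hat H$ of $(M,V^n)$. Put $\alpha_n=P(\hat H=1)$ and $\beta_n=Q(\hat H=0)$.

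We assume $P_{UV}\ll Q_{UV}$ throughout. Otherwise, revealing a bounded number of samples already gives $\alpha_n\le\epsilon$ and $\beta_n=0$.

Let $\varphi:\mathcal P(\mathcal S)\to\mathbb R_{\ge0}$ be concave and continuous, and put $\varphi_P(S|A)=\mathbb E[\varphi(P_{S|A}(\cdot|A))]$. By concavity, further conditioning cannot increase this quantity. The privacy of a code under $H_0$ is
$$\Phi_n(P)=\frac1n\sum_{i=1}^n\varphi_P(S_i|M,V^n,S^{i-1}),$$
and $\Phi_n(Q)$ is defined likewise. When $\varphi$ is entropy, this is the equivocation $\frac1nH(S^n|M,V^n)$. When $\varphi(p)=\min_{\hat s}\mathbb E_p\,d(S,\hat s)$, it is the least distortion under causal disclosure [12].

**Definition 1.** A tuple $(R,\kappa,\Lambda_0,\Lambda_1)$ is achievable if there are codes with at most $e^{nR}$ messages and $\alpha_n\le\epsilon$ for large $n$, such that
$$\liminf_n\tfrac1n\log\tfrac1{\beta_n}\ge\kappa,\qquad \liminf_n\Phi_n(P)\ge\Lambda_0,\qquad \liminf_n\Phi_n(Q)\ge\Lambda_1 .$$
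The closure of the set of achievable tuples is $\mathcal R(\epsilon)$.

For the two choices of $\varphi$ above, these closed sets are the regions $\mathcal R_e(\epsilon)$ and $\mathcal R_d(\epsilon)$ of [1]. For equivocation, let $\kappa_\epsilon(L)$ be the supremum of $\kappa$ such that $(R,\kappa,H(S|V)-L,0)\in\mathcal R(\epsilon)$ for some $R$. This is the best exponent at leakage rate $L$ when communication is free.

**Definition 2.** The model is *aligned* if the letters $u$ can be partitioned into cells with two properties.

- **(A1)** The rows $P_{SV|U=u}$ and $P_{SV|U=u'}$ have disjoint supports whenever $u$ and $u'$ lie in different cells.
- **(A2)** Each cell can be labelled either as a *$P$-cell*, on which $P_{SV|U=u}$ does not depend on $u$, or as a *$Q$-cell*, on which $Q_{V|U=u}$ does not depend on $u$.

If $S=U$, the singletons form such a partition for all $P$ and $Q$. If $S$ is a function of $U$ and $U-S-V$ holds under either hypothesis, the level sets of $S$ do. If $Q_{UV}$ is a product, a single cell works for any $S$.

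We also consider interaction. For odd $k$, a *$k$-message protocol* has a transcript $M=(M_1,\dots,M_k)$. The observer sends the odd messages and the detector sends the even ones. Each message is a randomized function of the sender's observation and the earlier messages, with a finite alphabet of any size. Hence, under both hypotheses,
$$\Pr(M=m\mid u^n,v^n)=a(m,u^n)\,b(m,v^n)\tag{1}$$
for some functions $a$ and $b$.

Let $\mathcal I_k(\epsilon)$ be the closure of the set of $(\kappa,L_U,L_V)$ for which such protocols attain $\alpha_n\le\epsilon$, exponent $\kappa$, and
$$\limsup_n\tfrac1nI(U^n;M|V^n)\le L_U,\qquad \limsup_n\tfrac1nI(V^n;M|U^n)\le L_V .$$
In $\mathcal I_\infty(\epsilon)$, the number of messages may depend arbitrarily on $n$.

A *$k$-message auxiliary* $W$ is the transcript of a $k$-message protocol with $n=1$. An *auxiliary* without qualification has $k=1$, so that $W-U-(S,V)$. The exponent of Han [3], extended to interaction in [8], is
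$$E(W)=\min\big\{D(\tilde P_{UVW}\|Q_{UVW}):\ \tilde P_{UW}=P_{UW},\ \tilde P_{VW}=P_{VW}\big\}.$$
For a law $r\ll P_{UV}$, define
$$\Psi(r)=\min\{D(\tilde r\|Q_{UV}):\ \tilde r_U=r_U,\ \tilde r_V=r_V\}.$$
By (1), $-\log(ab)$ has mean $H(W|U,V)$ under every feasible $\tilde P$. Therefore
$$E(W)=\mathbb E\big[\Psi(P_{UV|W})\big]-I(W;U,V).\tag{2}$$

### C. Relation to Previous Work

The closest result is [7, Theorem 5]. It bounds the rate-$R$ exponent, for vanishing type I error, by $\max\{E(W):I(U;W|V)\le R\}$. Its proof builds a coupling of $U^n$ and $V^n$ one coordinate at a time, and we use that idea. For $S=U$, one message and $\epsilon\to0$, our converse is essentially that argument with the rate replaced by the leakage. In that case, our contribution is the observation that the bound is the exact answer to the privacy question.

Two further steps are needed in general. When only a part of $U$ is private, the auxiliary cannot contain $U^{i-1}$, since the adversary never learns it. Our coupling therefore uses only the cells of the earlier letters, and we extract the auxiliary from the coupled process rather than from the code itself. With interaction, the transcript depends on $V^n$, so the coupling changes its conditional law given the data. We control this change using (1).

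To handle fixed $\epsilon$, we condition on acceptance, following Tyagi and Watanabe [13] and [9]. The interactive auxiliary goes back to Kaspi [14], and our treatment of its approximate Markov chains is in the spirit of [13]. The achievability parts of Theorems 5 and 6 combine known schemes [1], [3], [8]. Testing through a hash, as in Section V, is related to the Körner–Marton test of [15].

### D. Supporting Results

**Lemma 3.**

(a) $\Psi$ is continuous on $\{r:r\ll P_{UV}\}$.

(b) Let $\chi$ be continuous on $\mathcal P(\mathcal B)$, and let $\pi,\pi'$ be laws of a pair $(W,B)$. Then $\mathbb E_\pi\chi(\pi_{B|W})-\mathbb E_{\pi'}\chi(\pi'_{B|W})\to0$ as $\|\pi-\pi'\|\to0$, uniformly in the alphabet of $W$.

For a protocol with $\alpha_n\le\epsilon$, let $\bar P$ be the law of $(M,S^n,U^n,V^n)$ under $H_0$ given $\hat H=0$. A bar marks quantities computed under $\bar P$. Put $c=\log\frac1{1-\epsilon}$.

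**Lemma 4.**

(a) We have $D(\bar P\|P)\le c$ and $D(\bar P_{U_TV_T}\|P_{UV})\le c/n$. Moreover,
$$\bar H(U^n,V^n)\ge n\bar H(U_T,V_T)-c,$$
and the corresponding bounds hold for $\bar H(U^n|V^n)$ and $\bar H(V^n|U^n)$.

(b) $\log\frac1{\beta_n}\le D(\bar P_{MV^n}\|Q_{MV^n})+\frac1{1-\epsilon}$.

(c) For any functions $W_i$ of $(M,S^n,U^n,V^n)$,
$$\frac1n\sum_i\varphi_P(S_i|W_i,V_i,\hat H)\le\varphi_P(S|V)-(1-\epsilon)\big[\bar\varphi(S_T|V_T)-\bar\varphi(S_T|T,W_T,V_T)\big].$$
The same holds with $(S,V)$ replaced by $(U,V)$ or by $(V,U)$.

Both lemmas are proved in Appendix A.

## III. Main Results

For an auxiliary $W$, put
$$\Lambda_P(W)=(1-\epsilon)\,\varphi_P(S|W,V)+\epsilon\,\varphi_P(S|V).$$
If $P_U=Q_U$, define $\Lambda_Q(W)$ by the same formula under $Q$. Otherwise put $\Lambda_Q(W)=\varphi_Q(S|V)$.

**Theorem 5.** Let $\epsilon\in(0,1)$.

(a) If the model is aligned and $(R,\kappa,\Lambda_0,\Lambda_1)\in\mathcal R(\epsilon)$, then some auxiliary with $|\mathcal W|\le|\mathcal U|+2$ satisfies
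$$R\ge I(U;W|V),\qquad\kappa\le E(W),\qquad\Lambda_0\le\Lambda_P(W).$$

(b) In any model, $(R,\kappa,\Lambda_0,\Lambda_1)\in\mathcal R(\epsilon)$ if some auxiliary satisfies
$$R\ge I(U;W),\qquad\kappa\le E(W),\qquad\Lambda_0\le\Lambda_P(W),\qquad\Lambda_1\le\Lambda_Q(W).$$

For aligned models, the bounds coincide when $R\ge H(U)$ and $\Lambda_1=0$. In particular,
$$\kappa_\epsilon(L)=F\Big(\frac L{1-\epsilon}\Big),\qquad F(L):=\max_{W:\ I(S;W|V)\le L}E(W).\tag{3}$$

The proof is in Appendix B. The next theorem allows interaction and protects both parties.

**Theorem 6.** Let $\epsilon\in(0,1)$ and let $k$ be odd. For any $P_{UV}\ll Q_{UV}$, we have $(\kappa,L_U,L_V)\in\mathcal I_k(\epsilon)$ if and only if some $k$-message auxiliary satisfies
$$\kappa\le E(W),\qquad L_U\ge(1-\epsilon)I(U;W|V),\qquad L_V\ge(1-\epsilon)I(V;W|U).$$
Each message of $W$ needs at most $\max(|\mathcal U|,|\mathcal V|)+3$ values. Moreover, $\mathcal I_\infty(\epsilon)$ is the closure of $\bigcup_k\mathcal I_k(\epsilon)$.

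The proof is in Appendix C. It shows that block coding gives no advantage here. Apart from abstention and one final typicality bit, an optimal protocol treats each sample separately.

Formula (3) can fail for other private variables, and the next theorem says for which null laws it does. A *padding* of $P_{SUV}$ replaces $V$ by $(V,N)$, where $N$ is finite and independent of $(S,U,V)$ under $H_0$. Padding does not change the leakage of any code under $H_0$.

**Theorem 7.** Suppose that $P_{UV}$ has full support and $I(S;U|V)>0$. For each $\epsilon\in(0,1)$, the following are equivalent.

(i) Any two rows of $P_{SV|U}$ are equal or have disjoint supports.

(ii) Formula (3) holds for every $L\ge0$, every padding, and every alternative of full support on the padded observations.

The proof is in Section V. In the excluded case $I(S;U|V)=0$, no message leaks anything and (3) is trivial.

## IV. Optimality Results for Special Cases

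### A. Finite rates and privacy under both hypotheses

For $S=U$, we have $I(U;W)\le I(U;W|V)+I(U;V)$. The exponent (3) is therefore attained at every rate $R\ge L/(1-\epsilon)+I(U;V)$. More can be said in the following cases.

**Proposition 8.** Let the model be aligned. Suppose that $R\ge H(U)$, or that $U$ and $V$ are independent under $H_0$. Then the conditions of Theorem 5(b) are necessary and sufficient for $(R,\kappa,\Lambda_0,\Lambda_1)\in\mathcal R(\epsilon)$ in each of these cases:

(i) $\Lambda_1=0$;

(ii) $P_U\ne Q_U$;

(iii) $S=U$, $P_U=Q_U$, and $P_{V|U}$ is a degraded version of $Q_{V|U}$.

*Proof.* Under the stated assumption, the auxiliary in Theorem 5(a) satisfies $R\ge I(U;W)$. This proves (i). It also proves (ii), since $\Phi_n(Q)\le\varphi_Q(S|V)$ for every code.

For (iii), extend the null law by a variable $V'$ with $(U,V')\sim Q_{UV}$ and $U-V'-V$. Take $S^+=(U,V')$ as the private variable. The model remains aligned. Consider the concave continuous functions $\varphi^0(p)=\varphi(p_U)$ and $\varphi^1(p)=\varphi_p(U|V')$.

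Given $(U^{i-1},V^{i-1})$, the sequence $V'^{\,i-1}$ is independent of $(M,U_i^n,V_i^n)$. So $\Phi_n(P)$ equals the $\varphi^0$-privacy of $S^+$. Also,
$$\Phi_n(Q)=\frac1n\sum_i\varphi_P(U_i|M,V'^{\,n},V^n,U^{i-1})\le\frac1n\sum_i\varphi_P(U_i|M,V'^{\,i},V^n,U^{i-1}),$$
and the right side is the $\varphi^1$-privacy of $S^+$ under the null.

The auxiliary built in Appendix B does not depend on $\varphi$. With one more letter in the cardinality reduction, it serves for both functions. Finally, $\varphi^1_P(S^+|W,V)=\varphi_Q(U|W,V)$ and $\varphi^1_P(S^+|V)=\varphi_Q(U|V)$. ∎

If $S=U$ and the null is a product, then (ii) or (iii) always applies. The whole region is then determined, for every alternative and every rate.

**Example 1.** Let $S=U$ be a uniform bit. Let $V$ be its output through a binary symmetric channel with crossover probability $p$ under $H_0$ and $q\in(0,1)$ under $H_1$. Write $h_b$ and $d_b$ for binary entropy and divergence, and $*$ for binary convolution. A posterior $r=P_{U|W}(1|w)$ contributes
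$$\ell(r)=h_b(r*p)-h_b(r),$$
$$\psi(r)=\min_t\big[(1-r)\,d_b(p+rt\|q)+r\,d_b(p+(1-r)t\|q)\big]$$
to $I(U;W|V)$ and $E(W)$, respectively. Here $t$ ranges over the values that keep both arguments in $[0,1]$. Both functions are invariant under $r\mapsto1-r$. Hence, on $[0,h_b(p)]$, $F$ is the upper concave envelope of the curve $\{(\ell(r),\psi(r)):0\le r\le\frac12\}$.

### B. Vanishing leakage

**Proposition 9.** If $P_{UV}$ has full support, then for every odd $k$ and for $k=\infty$,
$$(\kappa,0,0)\in\mathcal I_k(\epsilon)\iff\kappa\le\Psi(P_{UV}).$$

*Proof.* The sum $I(U;W|V)+I(V;W|U)$ is the mean, over $r=P_{UV|W}$, of
$$D(r_{U|V}\|P_{U|V}|r_V)+D(r_{V|U}\|P_{V|U}|r_U).$$
This function is continuous. It vanishes only if $r_U(u)/P_U(u)=r_V(v)/P_V(v)$ for all $u,v$, which forces $r=P_{UV}$. As the sum tends to zero, the posteriors therefore converge in probability to $P_{UV}$, and (2) gives $E(W)\to\Psi(P_{UV})$. A constant $W$ attains this value. Now apply Theorem 6. ∎

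The value $\Psi(P_{UV})$ is the zero-rate exponent [3], [6]. Under a full-support null, unlimited interaction with vanishing leakage thus achieves no larger exponent than a single bit.

## V. Counterexamples for All Other Null Laws

We now prove Theorem 7. If (i) holds, group the letters with equal rows into $P$-cells. Every padded model is then aligned, and Theorem 5 gives (ii).

Suppose that (i) fails. We find a set of letters within which every informative single-letter disclosure leaks, while a hash of a long block does not. We then design an alternative that the hash helps to detect.

**Step 1: A rigid set.** There is a set $B\subseteq\mathcal U$ with the following properties, where $P_B$ is the null law of $U$ given $U\in B$.

- **(B1)** $H(U|S,V,U\in B)>0$.
- **(B2)** If $r\in\mathcal P(B)$ and $P_B$ induce, through $P_{SV|U}$, the same conditional law of $S$ given $V$, then $r=P_B$.

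Write $u\sim u'$ if $P_{S|U=u,V=v}=P_{S|U=u',V=v}$ for every $v$.

Suppose first that two inequivalent letters have overlapping rows, and let $B$ consist of them. The overlap gives (B1). Choose $v$ at which their conditional laws of $S$ differ. The law of $S$ given $V=v$ then determines the law of $U$ given $V=v$. Since $P_{V|U}>0$, it determines $r$.

Otherwise, inequivalent letters always have disjoint rows. As (i) fails, there are $u_1\sim u_2$ with $P_{V|U=u_1}\ne P_{V|U=u_2}$. As $I(S;U|V)>0$, there is $u_3\not\sim u_1$. Take $B=\{u_1,u_2,u_3\}$. The first two rows overlap, so (B1) holds.

For each $v$, the law of $S$ given $V=v$ determines $\Pr(U=u_3|V=v)$. So any $r$ as in (B2) has $r(u_3)>0$ and gives the same vector
$$\frac{r(u_1)}{r(u_3)}P_{V|U=u_1}+\frac{r(u_2)}{r(u_3)}P_{V|U=u_2}$$
as $P_B$ does. Two distinct probability vectors are linearly independent, so $r=P_B$.

**Step 2: The alternative.** Let $G=*$ if $U\in B$, and $G=U$ otherwise. Put
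$$L_0=I(S;G|V),\qquad h=H(U|S,V,G)>0.$$
Pad $V$ with $(Y,Z)$, where $Y\sim P_G$ and $Z\sim P_B$ are independent under $H_0$. Under $H_1$, let $Q_U=P_U$, and let $V,Y,Z$ be conditionally independent given $U$, as follows.

- $V$ is drawn from $P_{V|G}$.
- $Y=G$ with probability $1-\eta$. Otherwise $Y$ is a fresh sample from $P_G$.
- If $U\in B$, then $Z=U$ with probability $1-\delta$. In all other cases $Z$ is a fresh sample from $P_B$.

This alternative has full support. Fix $\delta>0$ so small that $H_Q(U|G,Z)<h$. We will let $\eta\to0$. Put
$$D_\eta=D(P_GP_Y\|Q_{GY})=\Big(1-\sum_gP_G(g)^2\Big)\log\frac1\eta+O(1).$$

**Step 3: The formula gives $F(L_0)\le D_\eta+o(1)$.** Let $E^0(W)$ be the exponent $E(W)$ for the problem with $Y$ deleted. It does not depend on $\eta$, and it is continuous in $P_{W|U}$ by Lemma 3. Appending an independent $Y\sim P_G$ to its minimizer gives
$$E(W)\le D_\eta+E^0(W).\tag{4}$$

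For a second bound, condition on $W$. Couple $Y\sim P_G$ maximally with $G$, and draw $(V,Z)$ from $P_{VZ|W}$ independently of $(U,Y)$. This law is feasible, and its divergence is at most $\Pr(Y\ne G)\log\frac1\eta+O(1)$. Hence, uniformly in $W$,
$$E(W)\le D_\eta-\Gamma(W)\log\frac1\eta+O(1),\tag{5}$$
where
$$\Gamma(W)=\mathbb E\sum_g\Big[\min\{P_{G|W}(g|W),P_G(g)\}-P_{G|W}(g|W)P_G(g)\Big].$$
Every summand is nonnegative, and $\Gamma(W)=0$ only if $G$ is a function of $W$.

Suppose that $F(L_0)-D_\eta$ stays above a positive constant along some sequence $\eta\to0$. Choose maximizers on a fixed alphabet, and let $W$ be a limit point. By (5), $\Gamma(W)=0$, so $W$ determines $G$. Since $I(S;W|V)\le L_0$, it follows that $I(S;W|G,V)=0$.

Property (B2) now gives $P_{U|W=w}=P_B$ for every $w$ with $G=*$. Then $Q_{WVZ}=P_{WVZ}$, so $E^0(W)=0$. This contradicts (4).

**Step 4: A hash does better.** Fix $\rho',\rho$ with $H_Q(U|G,Z)<\rho'<\rho<h$. We use privacy amplification [16, Ch. 17]. Since $\rho<H(U|S,V,G)$, there are maps $\sigma_n$ of $U^n$ into $\lceil e^{n\rho}\rceil$ values such that, under $H_0$, $J=\sigma_n(U^n)$ is uniform and independent of $(S^n,V^n,G^n)$ up to total variation $o(1)$.

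The observer sends $(G^n,J)$. The leakage is
$$nL_0+I(S^n;J|V^n,G^n)=nL_0+o(n).$$
The detector forms the list
$$\mathcal L=\{u^n:Q^n_{U|GZ}(u^n|G^n,Z^n)\ge e^{-n\rho'}\},$$
which has at most $e^{n\rho'}$ elements. It accepts $H_0$ if $J\notin\sigma_n(\mathcal L)$ and the type of $(G^n,Y^n)$ is within $n^{-1/3}$ of $P_GP_Y$. Under $H_0$, $J$ is nearly uniform and independent of $(G^n,Z^n)$, so $\alpha_n\to0$.

Acceptance implies $U^n\notin\mathcal L$. By Sanov's theorem, the exponent is at least the minimum of $D(\tilde P_{UYZ}\|Q_{UYZ})$ subject to
$$\tilde P_{GY}=P_GP_Y,\qquad\mathbb E_{\tilde P}[-\log Q_{U|GZ}(U|G,Z)]\ge\rho'.$$
Under $Q$, we have $Y-G-(U,Z)$. The chain rule and convexity therefore bound this divergence below by $D_\eta+D(\tilde P_{UZ}\|Q_{UZ})$. The second constraint makes the last term at least some $\gamma>0$ that does not depend on $\eta$.

Let the observer abstain with probability approaching $\epsilon$, in which case the detector declares $H_1$. For small $\eta$, Step 3 gives
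$$\kappa_\epsilon\big((1-\epsilon)L_0\big)\ge D_\eta+\gamma>F(L_0).$$
So (ii) fails. ∎

## VI. Conclusions

When communication is free and whole observations are protected under the null, the cost of privacy has an exact description for arbitrary hypotheses, with or without interaction. The one-way formula extends to aligned private variables. Within the setting of Theorem 7, every other null law admits an alternative against which hashing is strictly better.

The optimal exponent for those models is not determined here. Neither is the general trade-off at low rates or with privacy under the alternative, outside the cases of Proposition 8.

## Appendix A: Proofs of Lemmas 3 and 4

*Lemma 3.* The function $\Psi$ is finite because $\tilde r=r$ is feasible. It is convex, and it is lower semicontinuous by compactness. A finite convex function on a polytope is upper semicontinuous [17, Theorem 10.2]. This proves (a).

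For (b), the triangle inequality gives
$$\mathbb E_\pi\|\pi_{B|W}-\pi'_{B|W}\|\le2\|\pi-\pi'\|.$$
Also $\|\pi_W-\pi'_W\|\le\|\pi-\pi'\|$. The claim follows because $\chi$ is bounded and uniformly continuous. ∎

*Lemma 4.* (a) Pointwise, $\bar P\le e^cP$, which gives the first bound. The second follows from superadditivity of divergence from a product law and from convexity. Next,
$$\bar H(U^n,V^n)\ge n\bar{\mathbb E}[-\log P_{UV}(U_T,V_T)]-c\ge n\bar H(U_T,V_T)-c.$$
For the conditional versions, subtract $\bar H(V^n)\le n\bar H(V_T)$ or its analogue for $U$.

(b) Let $g(m,v^n)$ be the probability of acceptance. Then $\beta_n\ge\bar{\mathbb E}[g\,Q_{MV^n}/\bar P_{MV^n}]$. Apply Jensen's inequality, and note that
$$\bar{\mathbb E}[-\log g]=\frac{\mathbb E_P[-g\log g]}{1-\alpha_n}\le\frac1{1-\epsilon}.$$

(c) The left side is at most
$$(1-\alpha_n)\bar\varphi(S_T|T,W_T,V_T)+\alpha_n\varphi_P(S_T|V_T,\hat H=1).$$
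By concavity, the second term is at most $\varphi_P(S|V)-(1-\alpha_n)\bar\varphi(S_T|V_T)$. The bracket in the statement is nonnegative, so $\alpha_n$ may be replaced by $\epsilon$. ∎

## Appendix B: Proof of Theorem 5

### Converse

Fix a code with $\alpha_n\le\epsilon$. Let $X_i$ be the cell of $U_i$, and put
$$W_i=(M,X^{i-1},V_{i+1}^n).$$

**The coupling.** We construct a law
$$\tilde P(m,u^n,v^n)=\bar P(m,u^n)\prod_{i=1}^nK_i(v_i|w_i,u_i)\tag{6}$$
by choosing $K_n,K_{n-1},\dots,K_1$ in that order. We maintain the property that
$$(M,X^i,V_{i+1}^n)\ \text{has the same law under }\tilde P\text{ and }\bar P.\tag{7}$$
This is true for $i=n$. Suppose that $K_n,\dots,K_{i+1}$ have been chosen and that (7) holds. These kernels already determine the law of $(W_i,U_i)$ under $\tilde P$.

Define a law $\pi_i$ of $(W,S,U,V)$ in two stages. First draw $(W,X,S,V)$ from $\bar P_{W_iX_iS_iV_i}$. Then draw $U$ from
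$$\begin{cases}\tilde P_{U_i|W_iX_i}&\text{if $X$ is a $P$-cell},\\ \bar P_{U_i|W_iX_iS_iV_i}&\text{if $X$ is a $Q$-cell}.\end{cases}$$

By (A2), $(S,U,V)$ lies in the support of $P_{SUV}$. By (7), $\pi_i(w,u)$ equals $\tilde P_{W_iU_i}(w,u)$ on $P$-cells, and it equals $\bar P_{W_iU_i}(w,u)$ on $Q$-cells. In particular, the $U$-marginal of $\pi_i$ is $\bar P_{U_i}$.

Fix $w$, and let $r$ be the law of $(U,V)$ given $W=w$ under $\pi_i$. Choose $K_i(\cdot|w,\cdot)$ to minimize $D(K\|Q_{V|U}|r_U)$ among the channels $K$ that carry $r_U$ to $r_V$. The minimum is
$$\Psi(r)-D(r_U\|Q_U).\tag{8}$$
We may take the minimizer constant on each $Q$-cell. Indeed, averaging its rows over such a cell with weights $r_U$ preserves the output law, and by convexity it does not increase the cost.

The input laws $r_U$ and $\tilde P_{U_i|W_i=w}$ agree on $P$-cells and give the same mass to each $Q$-cell. So $K_i$ has the same output law and the same cost under both. It follows that $\tilde P_{W_iV_i}=\bar P_{W_iV_i}$, which is (7) for $i-1$. At the end of the construction,
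$$\tilde P_{MV^n}=\bar P_{MV^n}.\tag{9}$$

Let $\pi$ be the uniform mixture of the laws $\pi_i$, with the index $i$ included in $W$.

**Exponent.** The encoder is the same under both hypotheses, and $\pi_U=\bar P_{U_T}$. Hence
$$D(\bar P_{MU^n}\|Q_{MU^n})\le c+n\,\mathbb E_\pi\log\frac{P_U(U)}{Q_U(U)}\le c+nD(\pi_U\|Q_U).$$
Adding the costs (8) gives
$$D(\tilde P\|Q_{MU^nV^n})\le n\big[\mathbb E_\pi\Psi(\pi_{UV|W})-I_\pi(U;W)\big]+c.$$
By (9), data processing and Lemma 4(b),
$$\tfrac1n\log\tfrac1{\beta_n}\le\mathbb E_\pi\Psi(\pi_{UV|W})-I_\pi(U;W)+o(1).\tag{10}$$

**Privacy.** By (A1), $X_j$ is almost surely a function of $(S_j,V_j)$ under $H_0$. Also $\hat H-(M,V^n)-S^n$. Therefore
$$\varphi_P(S_i|M,V^n,S^{i-1})\le\varphi_P(S_i|W_i,V_i,\hat H).$$
The $(W,S,V)$-marginal of $\pi_i$ is $\bar P_{W_iS_iV_i}$, so Lemma 4(c) gives
$$\Phi_n(P)\le\varphi_P(S|V)-(1-\epsilon)\big[\varphi_\pi(S|V)-\varphi_\pi(S|W,V)\big].\tag{11}$$

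**Rate.** Put $A_i=(M,X^n,U_{i+1}^n)$. For every cell $x$,
$$H_{\pi_i}(U|W,V,X=x)\ge\bar H(U_i|A_i,V^n,X_i=x).$$
For a $Q$-cell, this holds because conditioning reduces entropy. For a $P$-cell, the left side equals $H_{\tilde P}(U_i|W_i,X_i=x)$. By (6), we have $W_i-A_i-U_i$ under $\tilde P$. So the left side is at least $\bar H(U_i|A_i,X_i=x)$, which suffices.

We also have $H_{\pi_i}(X|W,V)\ge\bar H(X_i|M,V^n,X^{i-1})$. Summing both inequalities and using Lemma 4(a),
$$nH_\pi(U|W,V)\ge\bar H(U^n|M,V^n)\ge nH(U|V)-nR-o(n).\tag{12}$$

**The Markov chain.** Let $\pi'=P_{SUV}\,\pi_{W|U}$, and put $C_i=(M,U^n,S_{i+1}^n,V_{i+1}^n)$.

On a $Q$-cell, the law of $(S,V)$ given $(w,u)$ under $\pi_i$ is the average of $\bar P_{S_iV_i|C_i}$ given $(W_i,U_i)=(w,u)$. On a $P$-cell $x$, it is the average given $(W_i,X_i)=(w,x)$. In both cases, $P_{SV|U}(\cdot|U_i)$ is constant over the event being averaged. Convexity and the chain rule give
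$$nD(\pi\|\pi')\le D(\bar P_{U^n}\|P_U^n)+\sum_i\bar{\mathbb E}\,D\big(\bar P_{S_iV_i|C_i}\,\big\|\,P_{SV|U}(\cdot|U_i)\big)\le D(\bar P\|P)\le c.$$

By Pinsker's inequality and Lemma 3, we may replace $\pi$ by $\pi'$ in (10)–(12) at a cost of $o(1)$ per letter. Under $\pi'$, $W$ is an auxiliary. Using (2), the three inequalities become those of part (a), up to $o(1)$.

Up to constants, the three quantities are averages of continuous functions of $P_{U|W}$. The support lemma [16, Ch. 15] preserves them, together with $P_U$, using $|\mathcal U|+2$ letters. Compactness removes the $o(1)$ terms and shows that the outer bound is closed.

### Achievability

Fix $W$. Type covering [16, Ch. 9] gives a codebook $\{w^n(m)\}$ of size $e^{n(I(U;W)+o(1))}$ and a deterministic encoder with the following behaviour. If $U^n$ is not $n^{-1/3}$-typical for $P_U$, then $M=0$. Otherwise, the joint type of $(U^n,w^n(M))$ is within $o(1)$ of $P_{UW}$ and is absolutely continuous with respect to it.

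The detector accepts if $M\ne0$ and the type of $(V^n,w^n(M))$ is within $\delta_n$ of $P_{VW}$. If $\delta_n\to0$ slowly enough, then $\alpha_n\to0$. A union bound over codewords and joint types gives an exponent of at least
$$\mathbb E\Psi(P_{UV|W})-I(U;W)=E(W).$$

Let $P'$ be the null law given $M\ne0$. The size of the codebook gives $H_{P'}(U^n|M)\ge nH(U|W)-o(n)$. The joint type condition then gives
$$\mathbb E_{P'}D\big(P'_{U^n|M}\,\big\|\,P^n_{U|W}(\cdot|w^n(M))\big)=o(n).$$
By data processing and the chain rule,
$$\sum_i\mathbb E_{P'}D\big(P'_{S_i|M,V^n,S^{i-1}}\,\big\|\,P_{S|WV}(\cdot|w_i(M),V_i)\big)=o(n).$$
The law of $(w_T(M),V_T)$ tends to $P_{WV}$. Pinsker's inequality and Lemma 3(b) therefore give $\Phi_n(P)\to\varphi_P(S|W,V)$.

If $P_U=Q_U$, the same argument applies under $Q$. If $P_U\ne Q_U$, then $Q(M=0)\to1$. In that case
$$\sum_iI_Q(S_i;M|V^n,S^{i-1})\le H_Q(M)=o(n),$$
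so $\Phi_n(Q)\to\varphi_Q(S|V)$.

Finally, with probability $\epsilon'<\epsilon$ and independently of the data, the observer sends a special symbol on which the detector declares $H_1$. This does not increase $\beta_n$, and it keeps $\alpha_n\le\epsilon$ for large $n$. Letting $\epsilon'\uparrow\epsilon$ gives the privacy levels $\Lambda_P(W)$ and $\Lambda_Q(W)$. ∎

## Appendix C: Proof of Theorem 6

### Achievability

Run the protocol $W$ independently on each coordinate. With its last message, the observer sends one bit stating whether the type of $(U^n,W^n)$ is within $n^{-1/3}$ of $P_{UW}$. The detector accepts if that check succeeds and the type of $(V^n,W^n)$ is within $n^{-1/3}$ of $P_{VW}$.

Then $\alpha_n\to0$, and Sanov's theorem gives an exponent of at least $E(W)$. The leakages are at most $nI(U;W|V)+\log2$ and $nI(V;W|U)+\log2$. Abstention, announced in the first message, supplies the factor $1-\epsilon$.

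### Converse

Fix a $k$-message protocol with $\alpha_n\le\epsilon$. Put $W_i=(M,U^{i-1},V_{i+1}^n)$. Let $\pi$ be the law of
$$(W,U,V)=\big((T,W_T),U_T,V_T\big)$$
under $\bar P$. The chain rule in reverse order gives
$$\bar H(V^n|M,U^n)\le nH_\pi(V|W,U).\tag{13}$$

**Exponent.** Define $\tilde P$ by (6). Now $K_i(\cdot|w,\cdot)$ is the conditional law of $V$ given $U$ under a minimizer for $\Psi(\bar P_{U_iV_i|W_i=w})$. If $\tilde P_{W_iU_i}=\bar P_{W_iU_i}$, then $\tilde P_{W_iV_i}=\bar P_{W_iV_i}$. Backward induction shows that both equalities hold for every $i$, so (9) holds again.

Thus $\tilde P$ and $\bar P$ agree on $(M,U^n)$ and on $(M,V^n)$. By (1) and Lemma 4(a),
$$\mathbb E_{\tilde P}[-\log(ab)]=\bar{\mathbb E}[-\log(ab)]\le\bar H(M|U^n,V^n)+c.$$
The choice of the kernels gives
$$\sum_i\mathbb E_{\tilde P}\log\frac{K_i(V_i|W_i,U_i)}{Q_{UV}(U_i,V_i)}=n\,\mathbb E_\pi\Psi(\pi_{UV|W})+nH_\pi(U|W).$$
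Expanding the divergence and applying (13) and Lemma 4(a),
$$\begin{aligned}D(\tilde P\|Q_{MU^nV^n})&\le n\,\mathbb E_\pi\Psi+nH_\pi(U|W)-\bar H(M,U^n)+\bar H(M|U^n,V^n)+c\\&=n\,\mathbb E_\pi\Psi+nH_\pi(U|W)+\bar H(V^n|M,U^n)-\bar H(U^n,V^n)+c\\&\le n\big[\mathbb E_\pi\Psi-I_\pi(W;U,V)\big]+2c.\end{aligned}$$
By (9) and Lemma 4(b),
$$\tfrac1n\log\tfrac1{\beta_n}\le\mathbb E_\pi\Psi(\pi_{UV|W})-I_\pi(W;U,V)+O(1/n).\tag{14}$$

**Leakage.** The chain rule gives
$$H(U^n|M,V^n)\le\log2+\sum_iH(U_i|W_i,V_i,\hat H).$$
In reverse order, it gives the same bound with $U$ and $V$ exchanged. Lemma 4(c) then yields
$$\begin{aligned}\tfrac1nI(U^n;M|V^n)&\ge(1-\epsilon)I_\pi(U;W|V)-\tfrac{\log2}n,\\ \tfrac1nI(V^n;M|U^n)&\ge(1-\epsilon)I_\pi(V;W|U)-\tfrac{\log2}n.\end{aligned}\tag{15}$$

**Recovering a protocol.** Split $W$ into messages
$$B_1=(T,U^{T-1},V_{T+1}^n,M_1),\qquad B_t=M_t\quad(t\ge2).$$
Let $\pi'$ be the law obtained by drawing $(U,V)\sim P_{UV}$ and then drawing $B_t$ from $\pi_{B_t|B^{t-1}U}$ for odd $t$, and from $\pi_{B_t|B^{t-1}V}$ for even $t$. Under $\pi'$, $W$ is a $k$-message auxiliary. Moreover,
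$$D(\pi\|\pi')=D(\pi_{UV}\|P_{UV})+\sum_{t=1}^kJ_t,$$
where $J_t=I_\pi(B_t;V|B^{t-1},U)$ for odd $t$, and $U,V$ are exchanged for even $t$. We bound this sum without a factor of $k$.

For $0\le t\le k$, define
$$\Delta_t=nH_\pi(V|B^t,U)-\bar H(V^n|M^t,U^n).$$
Then $\Delta_0\le c$ by Lemma 4(a), and $\Delta_k\ge0$ by (13). For $t\ge1$, telescoping $\bar H(U^i,V_{i+1}^n|M^t)$ over $i$ gives
$$\bar H(U^n|M^t)-\bar H(V^n|M^t)=n\big[H_\pi(U|B^t)-H_\pi(V|B^t)\big].$$
So for $t\ge1$ we also have
$$\Delta_t=nH_\pi(U|B^t,V)-\bar H(U^n|M^t,V^n).$$

Let $j_t=\bar I(M_t;V^n|M^{t-1},U^n)$ for odd $t$, with $U,V$ exchanged for even $t$. Using the first form of $\Delta$ for odd $t$ and the second for even $t$,
$$nJ_t=j_t+\Delta_{t-1}-\Delta_t.$$
Under $P$, each message depends only on its sender's observation and the earlier messages. The chain rule for divergence therefore gives $\sum_tj_t\le D(\bar P\|P)\le c$. Summing over $t$,
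$$D(\pi\|\pi')\le\frac{3c}n.$$

By Pinsker's inequality and Lemma 3, we may replace $\pi$ by $\pi'$ in (14) and (15). The error is $o(1)$, uniformly in $k$. Together with (2), this proves the converse up to closure, both for fixed $k$ and for $k=\infty$.

**Cardinality.** Up to constants, $E(W)$ and the two conditional informations are averages of continuous functions of $P_{UV|W}$. Consider a node of the protocol tree at which the observer speaks. Multiply the probabilities of its possible messages by nonnegative factors that do not depend on $u$. This leaves the posterior at every surviving leaf unchanged.

Normalization imposes at most $|\mathcal U|$ linear equations on the factors, and preserving the three averages imposes three more. A basic feasible solution has at most $|\mathcal U|+3$ nonzero factors. Apply this from the root downward, with $\mathcal V$ in place of $\mathcal U$ at the detector's nodes. For fixed $k$, the single-letter region is then closed by compactness. ∎
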